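# Client-Wise Optimal Distributed Optimization: A Multi-Rate Primal-Dual Method for Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Complexity bounds in distributed optimization usually describe all clients by one smoothness constant and the network by its diameter or spectral gap. We instead fix an arbitrary network, arbitrary smoothness constants $L_m$ and arbitrary noise levels $\sigma_m$. For convex and strongly convex objectives we determine, up to logarithmic factors, every combination of communication rounds and per-client sample budgets with which a zero-respecting algorithm can reach a given accuracy. Communication is governed by the moment of inertia $I=\min_c\sum_m L_m\,d(m,c)^2$, where $d$ is the network distance. Each client's computation is governed by its own $L_m$, and the clients' budgets interact only through the noise. One multi-rate primal-dual method attains all these limits simultaneously. Consequently, local steps improve substantially on minibatches only if a single client holds most of the curvature, and only that client needs to take them.

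## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}F(x):=\sum_{m=1}^M f_m(x),\tag{1}$$
where $M\ge2$ clients are the nodes of a network. Client $m$ holds a convex $L_m$-smooth function $f_m$ and can sample its gradient with variance at most $\sigma_m^2$. Write $L=\sum_mL_m$. The usual setting, an average of $L$-smooth functions with noise $\sigma$, is the *uniform profile* $L_m=L/M$, $\sigma_m=\sigma/M$.

Yang, Yildirim and Feng [1] observed that local steps arise when a primal-dual method is applied to the Lagrangian of (1). With condition number $\kappa$ and spectral gap $p$, they obtain $\widetilde{\mathcal O}(\sqrt{\kappa/p})$ rounds, which matches the lower bound of [2]. Their primal-dual method has neither the optimal sample complexity nor linear speedup.

That lower bound concerns the worst graph with a given spectral gap. The other bound in [2], $\Omega(D\sqrt\kappa)$ for diameter $D$, lets an adversary choose where the curvature sits. Neither says what is possible for given clients on a given network, and three questions remain. How many rounds does such a system need when local steps are free? How much work must each client do? Does saving one of these $M+1$ resources cost more of another?

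**Table 1: Feasible budgets.** Conditions on the number of rounds $T$ and the expected number of samples $N_m$ of client $m$, for accuracy $\epsilon$ and $\|x^*\|\le R$. They are necessary and jointly sufficient, up to logarithmic factors.

| | Convex | $\mu$-strongly convex |
|---|---|---|
| Communication | $T\gtrsim D+\sqrt{IR^2/\epsilon}$ | $T\gtrsim D+\sqrt{I/\mu}$ |
| Computation, each $m$ | $N_m\gtrsim1+\sqrt{L_mR^2/\epsilon}$ | $N_m\gtrsim1+\sqrt{L_m/\mu}$ |
| Noise | $\sum_m\sigma_m^2/N_m\lesssim\epsilon^2/R^2$ | $\sum_m\sigma_m^2/N_m\lesssim\mu\epsilon$ |

**Table 2: Strongly convex problems with the uniform profile.** Logarithms are omitted. Here $\bar d\le D$ is the root-mean-square distance to the best center, and $D=\mathcal O(p^{-1/2}\log M)$. As noted in [1], Chebyshev acceleration removes $p$ from their sample bound.

| Algorithm | Rounds | Samples per client |
|---|---|---|
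| Catalyst+Acc-GA-MSGD [1] | $\sqrt{\kappa/p}$ | $\sqrt{\kappa/p}+\sqrt\kappa\,\sigma^2/(p^3\mu\epsilon)$ |
| Minibatch Acc-SGD on a spanning tree [2, 4] | $D\sqrt\kappa$ | $\sqrt\kappa+\sigma^2/(M\mu\epsilon)$ |
| **MR-PD (this work)** | $D+\bar d\sqrt\kappa$ | $1+\sqrt{\kappa/M}+\sigma^2/(M\mu\epsilon)$ |
| **Lower bound on every graph (this work)** | $D+\bar d\sqrt\kappa$ | $1+\sqrt{\kappa/M}+\sigma^2/(M\mu\epsilon)$ |

**Our Contributions.** We give each dual variable its own clock. In the resulting Multi-Rate Primal-Dual method (MR-PD), distance determines how often a client is contacted. Smoothness and noise determine how often it samples.

(A) Centralized: A coordinator reaches client $m$ with delay $r_m$. MR-PD has an accelerated rate that depends on $\sum_mL_mr_m^2$, where synchronous acceleration depends on $L\max_mr_m^2$. It also meets the computation and noise conditions of Table 1.

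(B) Decentralized: Placing the coordinator at the node that attains $I$ gives the upper bounds in Table 1. We prove matching lower bounds for every graph and every profile, allowing any number of local steps. The leading communication term is tight up to a constant on trees, planar graphs and graphs of bounded doubling dimension. It is tight up to $\mathcal O(\log M)$ on all graphs.

In summary, apart from the noise constraint and logarithmic factors, there is no trade-off among the $M+1$ resources. Randomization is essential for this: deterministic methods face a trade-off among the clients.

### 1.1 Related Work

**Communication complexity:** The standard lower bounds split Nesterov's chain [20] between two groups of clients [2, 3, 4]. Methods that are optimal or nearly optimal in terms of the spectral gap are known for exact gradients [2, 5] and stochastic gradients [1, 6, 7]. Worst-case graphs under nonuniform convexity are studied in [8]. Tyurin and Richtárik [9] treat arbitrary networks with a single smoothness constant. In their heterogeneous setting, the largest distance multiplies the iteration count.

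**Client-dependent constants:** GradSkip [10] lets well-conditioned clients take fewer local steps, while the worst client determines communication. Node-dependent noise is treated for nonconvex problems in [11]. Square-root dependence on individual smoothness constants is known for finite sums [14, 15, 16], with lower bounds in [14, 18] and a decentralized version in [19]. We attain it at each client together with the graph-optimal number of rounds and the optimal noise term.

**Sliding and primal-dual algorithms:** Accelerated gradient sliding [12] separates the complexities of two smooth terms, and it can be nested [28]. The closest algorithm to ours is the multi-timescale method of Zhang and Jaillet [13] for nonsmooth problems. It updates dual blocks at different rates and mixes several proximal centers in the primal step, and we use that idea. We also use the reading of a gradient evaluation as a dual proximal step [14], negative momentum [15] with component-specific anchors [16], and a doubly exponential warm-up as in [17]. The new algorithmic step is an averaging scheme in which clients with different delays and anchor schedules all certify the same output point.

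## 2 Preliminary

**Notation and Acronyms.** Norms are Euclidean. We write (C) for convex and (SC) for strongly convex, $F^*=\min F$, and $\kappa=L/\mu$. In complexity bounds, each $\log$ or $\log\log$ factor is taken to be at least $1$.

**Assumption 1.** Each $f_m$ is convex and $L_m$-smooth, with $L_m>0$. Client $m$ can draw independent unbiased gradient samples with variance at most $\sigma_m^2$. The function $F$ has a minimizer with $\|x^*\|\le R$. In case (SC), $F$ is $\mu$-strongly convex, although the individual $f_m$ need not be. These constants are known.

**Assumption 2.** The network is a known connected undirected graph. A message takes a fixed positive integer number of rounds to cross each edge (one round in the usual model). Between rounds, a client may make any number of adaptive oracle queries. The shortest-path metric is $d$, and its diameter is $D$.

Define the *inertia* and the *spread* by
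$$I=\min_c\sum_mL_m\,d(m,c)^2,\qquad S=\max_\varphi\ \min_{a\in\mathbb R}\sum_mL_m(\varphi_m-a)^2,$$
where $\varphi$ ranges over real functions with $|\varphi_m-\varphi_{m'}|\le d(m,m')$. The spread is a weighted form of the spread constant of [21].

Call the network *$\alpha$-padded*, with $\alpha\ge1$, if for each $\delta>0$ it has a random partition into sets of diameter at most $\delta$ such that each ball of radius $\delta/\alpha$ lies in one part with probability at least $1/2$. One can take:

- $\alpha=\mathcal O(\log M)$ for every network [24];
- $\alpha=\mathcal O(1)$ for graphs excluding a fixed minor [25, 26];
- $\alpha=\mathcal O(1)$ for bounded doubling dimension [27].

The next lemma is a weighted version of an embedding argument from [22, 23].

**Lemma 1.** On an $\alpha$-padded network, $I/(128\alpha^2)\le S\le I$.

Our lower bounds apply to *zero-respecting* algorithms, as in [4]. Each client has a set of known coordinates, initially empty, which must contain the support of its queries and its output. An oracle answer adds its support to this set. A message adds the coordinates that its sender knew when sending it. Randomization is allowed. The class contains gradient-span methods, coordinatewise adaptive methods, and MR-PD.

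## 3 Centralized Optimization

In this section, a message between the coordinator and client $m$ takes at most $r_m\in\{0\}\cup[1,\infty)$ rounds. At most one client has $r_m=0$, meaning that it hosts the coordinator. Put $r_{\max}=\max_mr_m$ and $I_r=\sum_mL_mr_m^2$.

### 3.1 A Multi-Rate Primal-Dual Algorithm

Minimizing the clients' copies out of the consensus Lagrangian leaves
$$\min_z\max_\lambda\sum_m\big[\langle\lambda_m,z\rangle-f_m^*(\lambda_m)\big].$$
A proximal step in $\lambda_m$, in the Bregman distance of $f_m^*$, amounts to evaluating $\nabla f_m$ at a running average of $z$. We let these steps run at different rates.

The host, if there is one, forms *level* $0$. Any other client belongs to the least level $j\ge1$ with $2^j\ge2r_m$, so $2^j<4r_m$. Let $\mathcal V_j$ be the set of clients in level $j$. Sums over $j$ run over nonempty levels. Their number is
$$J\le3+\log_2r_{\max}.$$

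A *stage* has a horizon $T_s\ge4r_{\max}$ and budgets $b_m\ge1$, all powers of two. Rescale its time to $[0,1)$. Level $j$ divides this interval into $K_j$ equal blocks, where $K_j=T_s/2^j$ for $j\ge1$ and $K_0=\max\{T_s,b_c\}$ for the host $c$.

The coordinator produces a path $z(t)$ that is constant on the finest blocks. Let $z_{j,k}$ be its average over block $k$ of level $j$, and set $z_{j,0}=z_{j,-1}=z^0$.

---

**Algorithm 1: One stage of MR-PD**

**Input:** points $\tilde x,z^0$; horizon $T_s$; budgets $b_m$; weights $\beta>0$ and $w_j>0$.

**Client $m\in\mathcal V_j$.** Set $\tau=1/K_j$, $q=\max\{1,K_j/b_m\}$, $\rho=\beta/q$ and $x_0=\tilde x$. For $k=1,\dots,K_j$:

1. *Anchor.* Let $s_k=\tilde x$ if $k\le q$. If $eq<k\le(e+1)q$ with $e\ge1$, let $s_k=\frac1q\sum_{i=(e-1)q}^{eq-1}x_i$.
2. *Running average.* Once $z_{j,k}$ is received, set $x_k=\Phi_k(x_{k-1},z_{j,k})$, where
$$\Phi_k(x,z)=\frac{(\beta-\rho)x+\rho s_k+\tau z}{\beta+\tau}.$$
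3. *Prediction of $x_k$.* Let $y_1=\Phi_1(x_0,z^0)$. For $k\ge2$, let $y_k=\Phi_k\big(\Phi_{k-1}(x_{k-2},z_{j,k-2}),\,z_{j,k-2}\big)$.
4. *Dual estimate.* If $b_m\ge K_j$, let $\lambda_{m,k}$ be the mean of $b_m/K_j$ gradient samples at $y_k$. Otherwise, keep one sample $\tilde g$ at the current anchor, redrawn at $k=1,q+1,2q+1,\dots$. With probability $1/q$, draw a sample $g$ at $y_k$ and set $\lambda_{m,k}=\tilde g+q(g-\tilde g)$. With the remaining probability, set $\lambda_{m,k}=\tilde g$.

**Coordinator.** At time $t$, with $k_j$ the index of the level-$j$ block containing $t$, set
$$z(t)=\arg\min_z\sum_j\Big[\sum_{m\in\mathcal V_j}\langle\lambda_{m,k_j},z\rangle+\frac{w_jK_j}2\|z-z_{j,k_j-1}\|^2\Big].\tag{2}$$

**Output:** $\hat x=\big(2\beta\tilde x+\int_0^1z(t)\,dt\big)/(1+2\beta)$.

---

The points $s_k$ and $y_k$ depend only on averages up to $z_{j,k-2}$. For $j\ge1$, the coordinator sends $z_{j,k-2}$ at the start of block $k-1$. That block lasts $2^j\ge2r_m$ rounds, so $\lambda_{m,k}$ returns in time for block $k$. A preamble of at most $T_s$ rounds distributes the inputs and collects the first estimates. The host has no delay and takes $K_0/T_s$ local steps per round.

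A stage therefore uses at most $2T_s$ rounds. Client $m$ draws at most $2b_m$ samples in expectation.

### 3.2 Convergence Analysis for MR-PD

With the maximum of an empty set equal to zero, define
$$h_j=\frac{18}{K_j^2}\sum_{m\in\mathcal V_j}L_m+4\max_{m\in\mathcal V_j,\ b_m<K_j}\frac{L_m}{b_m^2},\qquad v_j=3\sum_{m\in\mathcal V_j}\frac{\sigma_m^2}{b_m}.$$

**Theorem 2 (One-stage Convergence).** Under Assumption 1, if $w_j\ge h_j/\beta$ for every $j$, then
$$(1+2\beta)\,\mathbb E[F(\hat x)-F^*]\le2\beta[F(\tilde x)-F^*]+\sum_j\Big[\frac{w_j}2\|z^0-x^*\|^2+\frac{v_j}{w_j}\Big].$$

The levels contribute additively, so constants do not multiply as they would in nested loops. Within a level, delay costs a *sum* of smoothness constants, whereas sampling costs only a *maximum*. The reason is that each client's anchor cancels that client's own sampling variance.

### 3.3 Acceleration through Restarts

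**Corollary 3 (Total Complexity).** Choose any numbers $N_m>0$ and put $V=\sum_m\sigma_m^2/N_m$. Restarted MR-PD returns a point with $\mathbb EF(x)-F^*\le\epsilon$ at the following cost.

- **(C)** If $JV\le\epsilon^2/R^2$, then with $\ell=\log\log(LR^2/\epsilon)$,
$$\text{rounds: }\mathcal O\Big(\sqrt{\tfrac{I_rR^2}\epsilon}+r_{\max}\ell\Big),\qquad\text{samples of }m:\ \mathcal O\Big(\sqrt{\tfrac{JL_mR^2}\epsilon}+N_m+\ell\Big).$$
- **(SC)** If $\epsilon\le\mu R^2$ and $JV\le\mu\epsilon$, then with $\ell=\log(\mu R^2/\epsilon)+\log\log\kappa$,
$$\text{rounds: }\mathcal O\Big(\sqrt{\tfrac{I_r}\mu}\log\tfrac{\mu R^2}\epsilon+r_{\max}\ell\Big),\qquad\text{samples of }m:\ \mathcal O\Big(\sqrt{\tfrac{JL_m}\mu}\log\tfrac{\mu R^2}\epsilon+N_m+\ell\Big).$$

Sample counts are in expectation, and the hidden constants are absolute.

**Remark.** For the uniform profile and $r_m=1$ we have $J=1$. The noise terms become $\sigma^2R^2/(M\epsilon^2)$ and $\sigma^2/(M\mu\epsilon)$, which are optimal and show linear speedup. The count $\sqrt{\kappa/M}$ does not contradict the $\sqrt\kappa$ gradient bound quoted in [1]. That bound concerns the longest chain of dependent queries, and different clients can supply different links of the chain.

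## 4 Decentralized Optimization

### 4.1 MR-PD on a Network

Host the coordinator at a node $c$ attaining $I$, and take $r_m=d(m,c)$. Route messages along a shortest-path tree. Step (2) needs only one sum per level, so estimates can be added on their way to $c$. Each edge then carries $\mathcal O(J)$ vectors per round. Corollary 3 gives the following.

**Theorem 4 (Upper Bound).** Under Assumptions 1 and 2, the bounds of Corollary 3 hold on every network with $I_r=I$, $r_{\max}\le D$ and $J\le3+\log_2D$.

**Comparison with diameter and spectral bounds.** On a path with $L_m=m^{-3}$, we have $I=\mathcal O(\log M)$ while $LD^2=\Theta(M^2)$.

The gain can be polynomial even for the uniform profile. Attach a path of $M^{1/3}$ nodes to a clique. Then $\bar d=\mathcal O(1)$. Testing with the distance from the clique shows that every symmetric stochastic weight matrix has $p=\mathcal O(M^{-2/3})$. Both earlier round bounds in Table 2 are therefore at least of order $M^{1/3}\sqrt\kappa$, against $M^{1/3}+\sqrt\kappa$ for MR-PD.

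### 4.2 Lower Bounds for Every Network

**Theorem 5 (Lower Bound).** Fix the network and the constants in Assumption 1. Suppose that a zero-respecting algorithm uses $T$ rounds and at most $N_m$ expected queries at client $m$. Suppose also that, on every instance, it returns at a designated node a point with expected error at most $\epsilon$. Put $V=\sum_m\sigma_m^2/N_m$. In each case below, $T\ge D/2$ and $N_m\ge1/2$ for all $m$.

- **(C)** If $\epsilon<LR^2/8$, then
$$T=\Omega\big(\sqrt{SR^2/\epsilon}\big),\qquad N_m=\Omega\big(\sqrt{L_mR^2/\epsilon}\big),\qquad V\le256\,\epsilon^2/R^2.$$
- **(SC)** If $\mu\le L/2$ and $\epsilon\le\mu R^2/16$, then
$$T=\Omega\Big(\sqrt{\tfrac S\mu}\log\tfrac{\mu R^2}\epsilon\Big),\qquad N_m=\Omega\Big(\sqrt{\tfrac{L_m}\mu}\log\tfrac{\mu R^2}\epsilon\Big),\qquad V\le32\mu\epsilon.$$

The dimension is unrestricted. As in [2, 20], the strongly convex chain instances are posed on $\ell_2$.

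A chain split between two groups detects only one distance scale. Our communication instance uses two sequences $u$ and $v$. Client $m$ asks that $v$ equal $u$ shifted by $\varphi_m$ positions, where $\varphi$ attains the spread. The clients' disagreement about the shift costs the variance of $\varphi$, so all scales contribute at once.

**Remark.** Lemma 1 and Theorems 4 and 5 establish Table 1. The remaining gaps are a factor $\mathcal O(\alpha)$ in rounds, a factor at most $\mathcal O(J)$ in samples, and the factor $\ell$ on the additive terms. On a star with unit delays, $\alpha$ and $J$ are constants and $I=\Theta(L-\max_mL_m)$. All leading terms are then tight up to absolute constants.

### 4.3 When Local Steps and Randomization Help

Call an algorithm a *minibatch method* if, between consecutive rounds, each client fixes all its query points before seeing any of their answers.

**Corollary 6 (Minibatch Methods).** For minibatch methods, Theorem 4 holds with $I+L$ in place of $I$, and Theorem 5 holds with $S+L$ in place of $S$.

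Since $L-\max_mL_m\le I$, local steps improve the leading communication term by the factor
$$\sqrt{1+\max_mL_m/I},$$
up to $\mathcal O(\alpha)$. MR-PD obtains this gain with local steps at one node only.

**Proposition 7 (Deterministic Methods).** Consider case (C) with all $\sigma_m=0$. Let $T\ge D$, $N_m\ge1$ and $\epsilon<LR^2/8$.

1. If $R^2\big(I/T^2+\sum_mL_m/N_m^2\big)\le\epsilon$, a deterministic form of MR-PD reaches accuracy $\epsilon$ with $\mathcal O(T\ell)$ rounds and $\mathcal O(N_m\ell)$ gradients at client $m$, where $\ell=\log\log(LR^2/\epsilon)$.
2. If a deterministic zero-respecting algorithm reaches accuracy $\epsilon$ with budgets $N_m$, then
$$R^2\sum_m\frac{L_m}{N_m^2}=\mathcal O\Big(\epsilon\log\frac{2\max_mN_m}{\min_mN_m}\Big).$$

Randomization thus replaces the sum of the ratios $L_m/N_m^2$ by their maximum.

## 5 Conclusion and Future Directions

For smooth convex problems, the feasible budgets on any network are described, up to logarithms, by the inertia, the individual smoothness constants and one noise constraint. We have not determined whether the factors $\alpha$ and $J$ can be removed. MR-PD uses known constants, routing to a center, and batches at remote clients with large budgets. It would be useful to match its guarantees with a rule that learns the profile from neighbor exchanges. The corresponding client-wise region for nonconvex objectives is not treated here.

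## A Proofs for Preliminaries

**Proof for Lemma 1.** Taking $a=\varphi_c$ gives $S\le I$. For the other direction, give node $m$ probability $L_m/L$ and put $r^2=I/L$. Then $S/L$ is the largest variance of a $1$-Lipschitz function.

Suppose some ball of radius $r/2$, centered at $c$, has probability at least $1/2$. Let $\varphi=(d(\cdot,c)-r/2)_+$. By the triangle inequality in $L^2$, $\mathbb E\varphi^2\ge r^2/4$. Since $\varphi$ vanishes on the ball, $(\mathbb E\varphi)^2\le\frac12\mathbb E\varphi^2$. Its variance is therefore at least $r^2/8$.

Otherwise, take a padded partition with $\delta=r/2$. Every part has probability below $1/2$. Give each part an independent fair bit. Let $\varphi_m$ be the bit of the part containing $m$, times the distance $p_m$ from $m$ to the complement of that part. This function is $1$-Lipschitz.

If $m$ and $m'$ lie in different parts, then $|\varphi_m-\varphi_{m'}|=p_m$ with probability at least $1/4$ over the bits. For independent nodes $m,m'$, the expected variance is thus
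$$\tfrac12\mathbb E(\varphi_m-\varphi_{m'})^2\ge\tfrac1{16}\mathbb Ep_m^2\ge\tfrac1{32}\Big(\frac r{2\alpha}\Big)^2.\qquad\blacksquare$$

## B Proofs for the Centralized Setting

**Proof for Theorem 2.** Write $\Delta_{j,k}=z_{j,k}-z_{j,k-1}$, so that $\Delta_{j,0}=0$.

*One client.* Fix $m\in\mathcal V_j$ and drop the indices on $f$, $z$ and $\Delta$. By the definition of $y_k$,
$$x_k-y_k=\frac\tau{\beta+\tau}\Big[\Delta_k+\Big(1+\frac{\beta-\rho}{\beta+\tau}\Big)\Delta_{k-1}\Big].$$
The coefficient of $\Delta_{k-1}$ in the bracket lies in $[1,2]$, so
$$\sum_k(\beta+\tau)\frac{L_m}2\|x_k-y_k\|^2\le\frac{9L_m\tau^2}{2\beta}\sum_k\|\Delta_k\|^2.\tag{3}$$

Let $l_k$ be the linearization of $f$ at $y_k$. By convexity and smoothness,
$$B_{m,k}:=f(s_k)-l_k(s_k)\ge\frac1{2L_m}\|\nabla f(s_k)-\nabla f(y_k)\|^2.\tag{4}$$
Since $l_k$ is affine and lies below $f$,
$$(\beta+\tau)l_k(x_k)\le(\beta-\rho)f(x_{k-1})+\rho f(s_k)-\rho B_{m,k}+\tau f(x^*)+\tau\langle\nabla f(y_k),z_k-x^*\rangle.\tag{5}$$

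Write $K=K_j$, and note that $q$ divides $K$. Jensen's inequality for the anchors gives
$$\rho\sum_{k=1}^Kf(s_k)\le\beta f(\tilde x)+\rho\sum_{i=0}^{K-q-1}f(x_i).$$
Consequently,
$$\begin{aligned}&\sum_{k=1}^K\big[(\beta+\tau)f(x_k)-(\beta-\rho)f(x_{k-1})-\rho f(s_k)\big]\\&\qquad\ge\beta f(x_K)+\tau\sum_{k=1}^Kf(x_k)+\rho\sum_{i=K-q}^{K-1}f(x_i)-2\beta f(\tilde x).\end{aligned}\tag{6}$$
For a linear function in place of $f$, this is an equality. Together with the recursion for $x_k$, that yields
$$\beta x_K+\tau\sum_{k=1}^Kx_k+\rho\sum_{i=K-q}^{K-1}x_i=2\beta\tilde x+\tau\sum_{k=1}^Kz_k=(1+2\beta)\hat x.$$
The weights on the left sum to $1+2\beta$, and $\hat x$ is the same for every client. By convexity, the right side of (6) is at least $(1+2\beta)f(\hat x)-2\beta f(\tilde x)$.

Now use $f(x_k)\le l_k(x_k)+\frac{L_m}2\|x_k-y_k\|^2$ with (3) and (5):
$$\begin{aligned}(1+2\beta)f_m(\hat x)\le{}&2\beta f_m(\tilde x)+f_m(x^*)+\frac1{K_j}\sum_k\langle\nabla f_m(y_{m,k}),z_{j,k}-x^*\rangle\\&+\frac{9L_m}{2\beta K_j^2}\sum_k\|\Delta_{j,k}\|^2-\rho_m\sum_kB_{m,k}.\end{aligned}\tag{7}$$

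*The coordinator.* The optimality condition of (2) gives
$$\sum_j\sum_{m\in\mathcal V_j}\langle\lambda_{m,k_j},z(t)-x^*\rangle=\sum_j\frac{w_jK_j}2\Big[\|z_{j,k_j-1}-x^*\|^2-\|z(t)-x^*\|^2-\|z(t)-z_{j,k_j-1}\|^2\Big].$$
Integrate over $t$. For each $j$, apply Jensen's inequality to the two negative terms on each level-$j$ block, and telescope:
$$\sum_j\frac1{K_j}\sum_k\sum_{m\in\mathcal V_j}\langle\lambda_{m,k},z_{j,k}-x^*\rangle\le\sum_j\frac{w_j}2\Big[\|z^0-x^*\|^2-\sum_k\|\Delta_{j,k}\|^2\Big].\tag{8}$$

*The noise.* Let $\xi_{m,k}=\lambda_{m,k}-\nabla f_m(y_{m,k})$ and $\Xi_{j,k}=\sum_{m\in\mathcal V_j}\xi_{m,k}$. Condition on the draws for all blocks, of any level, that start strictly before block $(j,k)$, and on the anchor samples used in block $(j,k)$. This fixes $z_{j,k-1}$ and the points $y_{m,k}$. The variables $\xi_{m,k}$, $m\in\mathcal V_j$, are then independent with mean zero. By Young's inequality,
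$$-\frac1{K_j}\mathbb E\langle\Xi_{j,k},z_{j,k}-x^*\rangle=-\frac1{K_j}\mathbb E\langle\Xi_{j,k},\Delta_{j,k}\rangle\le\frac{w_j}4\mathbb E\|\Delta_{j,k}\|^2+\sum_{m\in\mathcal V_j}\frac{\mathbb E\|\xi_{m,k}\|^2}{w_jK_j^2}.\tag{9}$$

If $b_m\ge K_j$, then $\mathbb E\|\xi_{m,k}\|^2\le K_j\sigma_m^2/b_m$. Otherwise $q=K_j/b_m$, and (4) gives
$$\mathbb E\|\xi_{m,k}\|^2\le q\big(\sigma_m^2+\mathbb E\|\nabla f_m(y_{m,k})-\tilde g\|^2\big)\le q\big(3\sigma_m^2+4L_m\mathbb EB_{m,k}\big).$$

*Combining.* Sum (7) over $m$, take expectations, and insert (8) and (9).

- The coefficient of $\mathbb E\|\Delta_{j,k}\|^2$ is $\frac9{2\beta K_j^2}\sum_{m\in\mathcal V_j}L_m-\frac{w_j}4\le0$.
- If $b_m<K_j$, the coefficient of $\mathbb EB_{m,k}$ is $\frac{4qL_m}{w_jK_j^2}-\frac\beta q\le0$, because $w_j\ge4L_m/(\beta b_m^2)$. Otherwise it is $-\rho_m$.
- The terms in $\sigma_m^2$ total at most $\sum_jv_j/w_j$.

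Subtracting $(1+2\beta)F^*$ from both sides proves the theorem. $\blacksquare$

**Proof for Corollary 3.** Put $H=\sum_jh_j$ and $V_b=\sum_m\sigma_m^2/b_m$. Since $2^j<4r_m$ for $j\ge1$, and $K_0\ge b_c$,
$$H\le288\,\frac{I_r}{T_s^2}+22J\max_m\frac{L_m}{b_m^2}.\tag{10}$$

Suppose the inputs of a stage satisfy $\mathbb EF(\tilde x)-F^*\le e$ and $\mathbb E\|z^0-x^*\|^2\le a^2$. Choose
$$\beta=\frac a2\sqrt{H/e},\qquad w_j=\frac{h_j}\beta+\frac{\sqrt{2v_j}}a.$$
Apply Theorem 2 conditionally on the inputs. Using $\sum_j\sqrt{2v_j}\le\sqrt{6JV_b}$, we obtain
$$\mathbb EF(\hat x)-F^*\le2a\sqrt{He}+a\sqrt{6JV_b}.\tag{11}$$
Below, $C=2^{13}$. Every horizon is rounded up to a power of two that is at least $4r_{\max}$, and every budget to a power of two that is at least $1$.

*Convex.* Let $i_0\ge1$ be the least integer with $2^{2^{i_0}}\ge LR^2/\epsilon$. Run stages $i=i_0-1,\dots,0$ with
$$T_s=C2^{-i}\sqrt{I_rR^2/\epsilon},\qquad b_m=C2^{-i}\big(N_m+\sqrt{JL_mR^2/\epsilon}\big).$$
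Use $z^0=0$ and $a=R$. Let $\tilde x$ be the previous output, initially $0$. With $\epsilon_*=\epsilon/36$, (10) and the hypothesis on $V$ give
$$R^2H\le4^i\epsilon_*,\qquad R\sqrt{6JV_b}\le2^{i/2}\epsilon_*.$$

Define $E_i=18\cdot4^i\,2^{2^i}\epsilon_*$. The initial error is at most $LR^2/2\le E_{i_0}$. By (11) with $e=E_{i+1}$, the expected error after stage $i$ is at most
$$\big(4\sqrt{18}+\tfrac12\big)4^i\,2^{2^i}\epsilon_*\le E_i.$$
Finally, $E_0=\epsilon$. The costs form geometric series, and rounding adds $\mathcal O(r_{\max})$ rounds and $\mathcal O(1)$ samples per stage.

*Strongly convex.* First run the convex scheme to accuracy $\mu R^2$. Its hypothesis holds because $JV\le\mu\epsilon\le\mu^2R^2$. Then run stages $i=\lceil\log_2(\mu R^2/\epsilon)\rceil-1,\dots,0$ with
$$T_s=C\sqrt{I_r/\mu},\qquad b_m=C\big(\sqrt{JL_m/\mu}+2^{-i}N_m\big),$$
and with $z^0=\tilde x$ equal to the previous output.

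Take $e=2^{i+1}\epsilon$ and, by strong convexity, $a^2=2e/\mu$. Then $H\le\mu/128$ and $12JV_b/\mu\le e/16$. Each term of (11) is at most $e/4$, so each stage halves the error bound. Summing the costs completes the proof. $\blacksquare$

## C Proofs for the Decentralized Setting

**Proof for Theorem 5.** In case (SC), every instance below includes the term $\frac{\mu L_m}{2L}\|x\|^2$ in each $f_m$. This term is $L_m/2$-smooth, makes $F$ $\mu$-strongly convex, and reveals no new coordinate. Oracles are exact except in the last step.

*Every client must be heard.* Let $\mu'=L$ in case (C) and $\mu'=\mu$ in case (SC). In one dimension, give each client $m$ the function $\frac{\mu'L_m}{2L}x^2$, and add $-\mu'Rx$ at one client. Unless that client makes a query whose result reaches the output node, the output is $0$ and its error is $\mu'R^2/2$.

Some client is at distance at least $D/2$ from the output node, so $T\ge D/2$. If $N_m<1/2$, client $m$ makes no query with probability above $1/2$, and the expected error exceeds $\epsilon$.

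*Communication: the instance.* Let $\varphi$ attain $S$. For $U$ uniform on $[0,1)$, the function $\lfloor\varphi+U\rfloor$ has mean $\varphi$. It is $1$-Lipschitz because $d$ is integer-valued. Since variance is convex, we may assume after a shift that $\varphi_m\in\{0,\dots,D\}$.

The variables are $u_i$ and $v_i$ for $i\ge1$. The values $u_i$ for $i\le0$ are fixed constants. Client $m$ holds a multiple of
$$Q_m(u,v)=\sum_{i\ge1}(u_{i-\varphi_m}-v_i)^2.$$
The pairs in this sum are disjoint, so $Q_m$ is convex and $4$-smooth.

At client $m$, assign height $i+\varphi_m/2$ to $u_i$ and height $i-\varphi_m/2$ to $v_i$. Entries paired in $Q_m$ have equal height, and the constants have height at most $D/2$. A local query reveals only partners of known coordinates or of constants. Passing from $m'$ to $m$ changes a height by at most $d(m,m')/2$.

By induction, every coordinate known to a client after $t$ rounds has height at most $(D+t)/2$ there, whatever the number of local steps. The output therefore satisfies
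$$u_i=0\ \text{ for }i>\tfrac{T+D}2,\qquad v_i=0\ \text{ for }i>\tfrac T2+D.\tag{12}$$

*Communication: convex.* Truncate the variables and the sum at $\nu=\lfloor(T+3D)/2\rfloor$. Set all constants equal to $a=R/\sqrt{2\nu}$, and let $f_m=\frac{L_m}4Q_m$. The constant vector with entries $a$ is a minimizer of norm $R$, and $F^*=0$.

At the output, $u_i=0$ for $i>\nu-D$. Hence
$$\sum_{i=1}^\nu(u_{i-\varphi_m}-v_i)=a\varphi_m+A,\qquad A=\sum_{i=1}^\nu(u_i-v_i),$$
where $A$ does not depend on $m$. By Cauchy–Schwarz,
$$F(u,v)\ge\sum_m\frac{L_m(a\varphi_m+A)^2}{4\nu}\ge\frac{a^2S}{4\nu}\ge\frac{SR^2}{2(T+3D)^2}.$$
Since $D\le2T$, the bound on $T$ follows.

*Communication: strongly convex.* Use $\frac{L_m}8Q_m$ without truncation. Put $c_m=L_m/4$ and $\Lambda=L/4$. As $\varphi$ is not constant, some $\gamma>0$ satisfies
$$(\Lambda+\mu)^2=\Big(\sum_mc_me^{\gamma\varphi_m}\Big)\Big(\sum_mc_me^{-\gamma\varphi_m}\Big)=\sum_{m,m'}c_mc_{m'}\cosh\big(\gamma(\varphi_m-\varphi_{m'})\big).$$
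The last sum is at least $\Lambda^2+\gamma^2\Lambda S/4$. Since $\mu\le2\Lambda$, we get $\gamma\le4\sqrt{\mu/S}$.

The optimality conditions, for $i\ge1$, are
$$(\Lambda+\mu)u_i=\sum_mc_mv_{i+\varphi_m},\qquad(\Lambda+\mu)v_i=\sum_mc_mu_{i-\varphi_m}.$$
By the choice of $\gamma$, they have a solution $u_i=ae^{-\gamma i}$, $v_i=a'e^{-\gamma i}$ with $a,a'>0$. Define the constants $u_i$, $i\le0$, by the same formula, and scale so that $\|x^*\|=R$. By (12) and strong convexity,
$$\epsilon\ge\tfrac\mu2R^2e^{-\gamma(T+2D)}.$$
With $D\le2T$, this gives the bound on $T$.

*Computation.* Give client $m$ alone a multiple of Nesterov's chain $\sum_{i\ge0}(x_i-x_{i+1})^2$, where $x_0=a$ is a constant. The chain is $8$-smooth. Only a query by client $m$ can reveal a new coordinate, and it reveals at most one. With probability at least $1/2$ there are at most $2N_m$ such queries.

In case (C), use the multiple $L_m/8$, keep $\nu=\lfloor2N_m\rfloor+1$ links, and set $a=R/\sqrt\nu$. An output with $x_\nu=0$ has error at least $L_mR^2/(8\nu^2)$. Since $\nu\le4N_m$, the bound follows.

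In case (SC), use the multiple $L_m/16$. The minimizer is $x_i=ae^{-\gamma i}$, where $\frac{L_m}4(\cosh\gamma-1)=\mu$, so $\gamma^2\le8\mu/L_m$. After scaling to norm $R$, we get $\epsilon\ge\frac\mu4R^2e^{-4\gamma N_m}$, which gives the bound.

*Noise.* Assume $V>0$. In case (C), put $\theta=\min\{\sqrt V/2,LR\}$ and $\mu'=\theta/R$. In case (SC), put $\theta=\min\{\sqrt V/2,\mu R\}$ and $\mu'=\mu$. Consider the two one-dimensional instances
$$f_m^\pm(x)=\frac{\mu'L_m}{2L}x^2\pm\theta_mx,\qquad\theta_m=\frac{\theta\sigma_m^2}{N_mV},$$
with Gaussian gradient noise of variance $\sigma_m^2$. Their minimizers are $\mp\theta/\mu'$.

By the chain rule, the Kullback–Leibler divergence between the two executions is at most
$$\sum_{m:\,\sigma_m>0}\frac{2N_m\theta_m^2}{\sigma_m^2}=\frac{2\theta^2}V\le\frac12.$$
By Pinsker's inequality, on one of the instances the output fails to have the correct sign with probability at least $1/4$. Thus $\epsilon\ge\theta^2/(8\mu')$. The restrictions on $\epsilon$ force $\theta=\sqrt V/2$, and the bounds on $V$ follow. $\blacksquare$

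**Proof for Corollary 6.** For the upper bound, declare $r_c=1$. Then $I_r\le I+L$, there is no level $0$, and every query point is determined by messages already received.

For the lower bound, give every client the chain from the computation step above, with its own multiple $L_m/8$ or $L_m/16$. Each of the $T+1$ computation phases of a minibatch method reveals at most one new coordinate. The same calculation applies with $L$ in place of $L_m$ and $T+1\le2T$ in place of $2N_m$. Combine the result with Theorem 5. $\blacksquare$

**Proof for Proposition 7.** (1) Declare $r_m=\max\{d(m,c),T/N_m\}$, except that $r_c=0$ if $N_c\ge T$. Then $r_{\max}\le T$. In every stage, take $T_s=CT$, and take $b_c=2CN_c$ if level $0$ is present, both rounded as in Appendix B. For a client in level $j\ge1$, take $b_m=K_j=\mathcal O(N_m)$.

Every client now has $b_m=K_j$. No coins are tossed, the maximum in $h_j$ vanishes, and
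$$H\le\frac{310}{C^2}\Big(\frac I{T^2}+\sum_m\frac{L_m}{N_m^2}\Big)\le\frac{\epsilon}{36R^2}.$$
The induction in the convex part of Corollary 3 applies unchanged.

(2) We use a weighted form of the resisting oracle in [18]. Fix $N\ge1$, and let $\mathcal C=\{m:N_m\le N\}$ have total weight $W=\sum_{m\in\mathcal C}L_m>0$. We claim that $WR^2/N^2=\mathcal O(\epsilon)$. Summing this over dyadic values of $N$ proves the statement.

If some $m\in\mathcal C$ has $L_m>W/4$, the claim follows from Theorem 5. Otherwise, let $\nu=\lfloor4N\rfloor+1$ and fix $x_0=R/\sqrt\nu$. A client $m$ that holds link $i\in\{0,\dots,\nu-1\}$ has the term $\frac{L_m}8(x_i-x_{i+1})^2$ in its function.

Order all queries consistently with time, and divide them into phases $0,1,\dots$. Phase $i$ closes just before a query that would raise the weight of the distinct members of $\mathcal C$ queried in that phase above $W/2$. Link $i$ is then given to the members not queried in phase $i$. During phase $i$, only $x_1,\dots,x_i$ can be known. Every answer therefore depends only on links already assigned.

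Each closed phase contains queries of total weight above $W/4$, while the budgets allow total weight at most $NW$. So the run ends in some phase $i<\nu$. Give link $i$ to the members not queried in that phase, and all later links to all of $\mathcal C$.

Every link is now held by weight at least $W/2$. The constant vector is a minimizer of norm $R$ with value $0$, and the output has $x_\nu=0$. Its error is at least $WR^2/(16\nu^2)$, which proves the claim. $\blacksquare$
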